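# Hierarchies in Constant Dimension: Reachability Embeddings of Planar and Bounded-Treewidth Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A dual encoder decides whether a document is relevant to a query from the inner product of two vectors. In hierarchical retrieval, relevance is reachability in a directed graph, and a basic question is how many dimensions the vectors need. For $n$ nodes and treewidth $t$, recent work gives an upper bound of $O(t\log n)$ and a lower bound of $\Omega(t/\log(n/t))$. We close this gap: dimension $3t+6$ always suffices, and dimension $t$ can be necessary. We then turn to planar graphs, whose treewidth can be of order $\sqrt n$. *Every planar directed graph has an exact reachability embedding whose dimension is an absolute constant.* For graphs on a surface, the dimension depends only on the genus. The results rest on one construction, which reproduces the sign of any linear message-passing computation of width $w$ along a tree by an inner product in dimension $3w$.

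## 1 Introduction

Embedding models are a standard tool for search, recommendation and knowledge-base completion. They map queries and documents to vectors and score each pair by an inner product. In many collections relevance is hierarchical: a query matches everything that it can reach in a taxonomy, an ontology or a dependency graph. The model must then represent the transitive closure of the graph, which may be dense even when the graph is sparse. This raises a question about the architecture:

> *Must the embedding dimension grow with the size of the hierarchy?*

You et al. [19] showed that small embeddings exist when each query has few relevant nodes. Gokhale et al. [10] studied the question in terms of graph structure. They proved that directed trees embed in dimension 3, while general directed acyclic graphs (DAGs) can require dimension $\Omega(n)$. For treewidth $t$ they proved the bounds $O(t\log n)$ and $\Omega(t/\log(n/t))$, which leave the optimal dimension open. For planar graphs their upper bound is $O(\sqrt n\log n)$.

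Results from graph algorithms and order theory go part of the way. Thorup's planar separators [16] can be converted into embeddings of dimension $O(\log n)$. Bounds on the Boolean dimension of posets give embeddings of dimension independent of $n$ in two cases. The first is bounded treewidth [9], with a dependence on $t$ far worse than linear. The second is planar DAGs with a single source [6]. Extending that route to all planar DAGs would require solving a 1989 problem of Nešetřil and Pudlák [14], which to our knowledge remains open. Appendix A discusses earlier work in more detail.

**Our Contributions:** We determine the order of the optimal dimension for both graph classes. First, Theorem 2 shows that a product of $w\times w$ matrices along the paths of a tree can be simulated in dimension $3w$, whatever the size and depth of the tree. Second, Theorem 3 deduces that treewidth $t$ allows dimension $3t+6$, which is optimal up to a factor tending to 3. Third, Theorem 4, our main result, shows that a constant dimension suffices for all planar directed graphs. Corollary 5 extends this to every fixed surface.

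## 2 Preliminaries

All graphs and matrices are finite. We write $u\leadsto v$ if there is a directed path from $u$ to $v$, possibly of length zero. Treewidth, planarity, genus and connectivity refer to the underlying undirected graph. A family of sets is *laminar* if any two members are nested or disjoint. We identify a predicate on pairs with its 0/1 matrix.

### 2.1 Reachability Embeddings

The reachability matrix of a directed graph $G$ is $R(u,v)=\mathbb 1[u\leadsto v]$. A *reachability embedding* of dimension $d$ assigns vectors $x_u,y_u\in\mathbb R^d$ to each node so that

$$\langle x_u,y_v\rangle>0\iff u\leadsto v .$$

We write $\dim(G)$ for the least such $d$. Up to an additive 1, this is the sign-rank of $R$.

### 2.2 Rational Rank

Our proofs combine several predicates, and sign-rank does not behave well under conjunction [7]. We therefore use approximation by quotients, following an idea of Beigel, Reingold and Spielman [4].

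The *rational rank* $\operatorname{rr}(F)$ of a real matrix $F$ is the least $k$ such that $F$ is a limit of entrywise quotients $P/Q$, where $P$ and $Q$ have rank at most $k$ and all entries of $Q$ are positive.

**Fact 1.**

- (a) If a 0/1 matrix $M$ has $\operatorname{rr}(M)\le k$, then some matrix of rank at most $2k$ is positive where $M=1$ and negative where $M=0$.
- (b) Limits, transposition, and deleting or repeating rows or columns preserve the bound $\operatorname{rr}\le k$. A *comparison* $\mathbb 1[a(u)>b(v)]$ or $\mathbb 1[a(u)\ge b(v)]$ has rational rank at most 2.
- (c) If $F$ and $F'$ have rational rank at most $k$, then their entrywise sum, difference and product have rational rank at most $2k^2$. So does $F/F'$ if $F'>0$.
- (d) A block-diagonal matrix with any number of blocks, each of rational rank at most $k$, has rational rank at most $4(k^2+1)$.

The proof is in Appendix B. We call a matrix *simple* if its rational rank is bounded by an absolute constant, independent of the graph from which it is built. By (c), a Boolean combination of a bounded number of simple predicates is simple.

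## 3 Expressiveness of Dual Encoders on Hierarchies

### 3.1 Message Passing along a Tree

Let $T$ be a tree. Give each edge $ab$ two arbitrary matrices $A_{ab},A_{ba}\in\mathbb R^{w\times w}$, one for each direction. Place each row index $u$ at a node of $T$ and give it a row vector $\xi_u$. Place each column index $v$ at a node and give it a column vector $\zeta_v$. The resulting *tree product of width $w$* is the matrix

$$F(u,v)=\xi_uA_{a_0a_1}A_{a_1a_2}\cdots A_{a_{k-1}a_k}\zeta_v,$$

where $a_0,\dots,a_k$ is the path from the node of $u$ to the node of $v$. Its ordinary rank can be arbitrarily large, even for $w=1$.

**Theorem 2.** *A tree product of width $w$ has rational rank at most $3w$. If it has no zero entry, then some matrix of rank at most $3w$ has the same signs.*

*Proof Sketch.* If $A_{ba}=A_{ab}^{-1}$ on every edge, each path can be routed through the root, and $F$ has rank at most $w$. We force this situation in dimension $3w$. On each edge we define mutually inverse maps, depending on a parameter $\varepsilon$, whose leading terms apply $A_{ab}$ in one direction and $A_{ba}$ in the other. Along a path of length $k$, the leading term is $\varepsilon^{-k}F(u,v)$. The positive scale does not affect signs. See Appendix C. ∎

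### 3.2 Bounded Treewidth

**Theorem 3.** *Every directed graph $G$ of treewidth at most $t$ has $\dim(G)\le 3t+6$. The same dimension suffices for the relation $\operatorname{dist}(u,v)\le\rho_u$, for any nonnegative edge lengths and radii $\rho_u$. For every $t\ge1$, some DAG of treewidth at most $t$ has $\dim(G)\ge t$.*

The upper bound applies Theorem 2 to a message that records which nodes of the current bag have been reached (see Appendix D).

The worst-case dimension is in fact $\Theta(t)$ for every $n>t$. Every graph on $t+1$ nodes has treewidth at most $t$, and some such DAG needs dimension $\Omega(t)$ [2, 10]. Adding isolated nodes preserves both properties.

### 3.3 Planar Hierarchies

Planar graphs need not have small separators, so a message cannot list the separator nodes that have been reached. Nevertheless the dimension stays bounded.

**Theorem 4.** *There is an absolute constant $C$ such that every planar directed graph $G$ has $\operatorname{rr}(R)\le C$ and $\dim(G)\le 2C$.*

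*Proof Sketch.* Theorem 2 lets us select the highest-priority item on a tree path determined by $(u,v)$, and then use that item as an argument of any simple predicate. We show that boundedly many selections and comparisons decide planar reachability.

Thorup's layering reduces the problem to targets $v$ that are reachable from one fixed node $s$. If $u$ is also reachable from $s$, a depth-first search and one selection suffice. Otherwise, consider the edges through which $u$ first enters the set reachable from $s$. There may be arbitrarily many of them. Planarity forces them to form at most ten chains in four laminar families that do not depend on $u$. On each chain, a bounded number of selected edges decide whether any edge of the chain leads to $v$. See Appendix E. ∎

**Corollary 5.** *For directed graphs of Euler genus at most $g$, $\dim(G)$ is bounded by a function of $g$ alone.*

The proof is in Appendix F.

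## 4 Discussion and Future Work

For planar and bounded-treewidth hierarchies, the required dimension does not depend on the number of nodes, the depth, or the number of relevant documents per query.

**Practical Implications:** On these graph classes, no sign-rank argument can show that a larger hierarchy needs a wider dual encoder. The choice of scoring rule does matter. Order embeddings [17], which compare vectors coordinate by coordinate, need unbounded dimension already on Kelly's planar examples of treewidth 3 [13].

**Challenges in Precision:** The theorems concern exact representation with real coordinates. Our vectors use widely separated scales, so their normalized margins can be extremely small. The constant in Theorem 4 is very large, and we have not optimized it. We make no claim that gradient descent finds these embeddings. Theorem 4 also does not bound Boolean dimension or give labels of $O(\log n)$ bits.

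**Future Directions:** (a) Determine the smallest constant for planar graphs, and the optimal coefficient of $t$, which lies between 1 and 3. (b) Extend Theorem 4 to every class that excludes a fixed minor. (c) Determine the trade-off between dimension and bit precision.

## Appendix A: Related Works

### A.1 Embedding Dimension in Learning and Retrieval

Sign-rank measures the dimension needed to represent a concept class by halfspaces [5]. Most $n\times n$ sign matrices have sign-rank $\Omega(n)$, while those with at most $k$ positive entries per row have sign-rank at most $2k+1$ [2]. Recent papers use sign-rank and margin to study retrieval models [3, 18]. Sparsity does not help for deep hierarchies, in which one node can reach almost all others. The closest work is [10], which builds on [19] and whose model we adopt.

### A.2 Reachability Labels and Boolean Dimension

Kameda [12] showed that two depth-first orders determine reachability in a planar DAG with one source and one sink on a common face. Thorup [16] gave labels of $O(\log^2n)$ bits for all planar directed graphs. The layering in Appendix E.5 is his, as is the test for passing through a directed path in Appendix F. Holm, Rotenberg and Thorup [11] gave a constant-time oracle of linear size. Its queries follow pointers in a shared data structure, so it does not directly give an embedding.

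A poset has Boolean dimension at most $d$ if its order relation is a Boolean function of comparisons in $d$ linear orders. By Fact 1, bounded Boolean dimension implies bounded rational rank. Boolean dimension is bounded when the cover graph has bounded treewidth [9]. It is at most 13 when the cover graph is planar and the poset has a unique minimal element [6]. The latter theorem implies our Lemma 7, for which we give a direct proof.

### A.3 Related Techniques

Rational approximation as a way to obtain Boolean closure comes from [4]. Stretching edges until only the leading term along a path matters is reminiscent of hyperbolic tree embeddings [15]. Theorem 2 uses such stretching to carry arbitrary linear maps in both directions. Condition (★) in Appendix E.3 is a strengthening of the ABAB-free condition studied in [1].

## Appendix B: Proof of Fact 1

(a) Choose $P/Q$ within $1/3$ of $M$ in every entry, and take $2P-Q$.

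(b) The first sentence follows from the definition. For a comparison, shift $a$ slightly so that there are no ties and the predicate is unchanged. Put $P(u,v)=K^{a(u)-b(v)}$, which has rank one. Then $P/(1+P)$ tends to the predicate as $K\to\infty$.

(c) The rank of an entrywise product is at most the product of the ranks. Apply this to

$$\frac{PQ'\pm P'Q}{QQ'},\qquad \frac{PP'}{QQ'},\qquad \frac{PQ'}{QP'} .$$

In the last case, $P'>0$ once $P'/Q'$ is close enough to $F'$. The middle expression also shows that $\operatorname{rr}(FF')\le\operatorname{rr}(F)\operatorname{rr}(F')$ for entrywise products.

(d) Approximate block $i$ by $P_i/Q_i$, and factor every $P_i$ and $Q_i$ through $\mathbb R^k$. Using these row and column factors for all pairs gives matrices $P,Q$ of rank at most $k$ that agree with $P_i,Q_i$ on the blocks.

The predicate $D$ stating that a row and a column belong to the same block is a product of two comparisons. Hence the entrywise expression $D\,PQ/(Q^2+\eta)$ has rational rank at most $4(k^2+1)$ for every $\eta>0$. As $\eta\to0$, it tends to the block-diagonal matrix with blocks $P_i/Q_i$. One more limit proves the claim. ∎

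## Appendix C: Proof of Theorem 2

**Normalization.** Move every row index and every column index to its own new leaf. Replace each node of degree above 3 by a path of nodes of degree at most 3. Put identity matrices on all new edges, so that $F$ is unchanged. Invertible matrices are dense and limits preserve bounds on rational rank. We may therefore assume that all edge matrices are invertible.

**Edge maps.** A *state* at a node consists of three slots, each holding a row vector in $\mathbb R^w$. At each node, assign distinct slots to the incident edges.

Fix an edge $ab$. Write the states at $a$ and $b$ as $(p,q,r)$ and $(p',q',r')$, where $p$ and $p'$ are the slots assigned to this edge. For $\varepsilon>0$, impose

$$q'=\varepsilon^{-1}pA_{ab},\qquad q=\varepsilon^{-1}p'A_{ba},\qquad r'-q'=r-q .$$

These equations are symmetric in $a$ and $b$, and either state determines the other. They thus define linear maps $\Phi_{ab}$ and $\Phi_{ba}=\Phi_{ab}^{-1}$. As $\varepsilon\to0$,

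$$\varepsilon\,(p,q,r)\Phi_{ab}=\big(\varepsilon^2qA_{ba}^{-1},\ pA_{ab},\ pA_{ab}+\varepsilon(r-q)\big)\longrightarrow(0,\ pA_{ab},\ pA_{ab}).\tag{1}$$

**Low rank.** Let $\hat\xi_u=(\xi_u,\xi_u,\xi_u)$. Let $\hat\zeta_v$ hold $\zeta_v$ in one of the two unassigned slots at the leaf of $v$, and zero elsewhere. For the path $a_0,\dots,a_k$ from $u$ to $v$, define

$$P_\varepsilon(u,v)=\hat\xi_u\Phi_{a_0a_1}\cdots\Phi_{a_{k-1}a_k}\hat\zeta_v .$$

Fix a root, and let $\Psi_a$ be the product of the maps along the path from $a$ to the root. Opposite maps cancel, so

$$P_\varepsilon(u,v)=(\hat\xi_u\Psi_{a_0})(\Psi_{a_k}^{-1}\hat\zeta_v).$$

The first factor depends only on $u$ and the second only on $v$. Hence $P_\varepsilon$ has rank at most $3w$.

**The limit.** The limiting map in (1) reads the slot of the edge being crossed and multiplies it by $A_{ab}$. It writes the result into both other slots at $b$. A path leaves $b$ by a different edge, so the next map reads this result. By induction, $\varepsilon^{k}P_\varepsilon(u,v)\to F(u,v)$.

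Apply the same construction on the same tree with $w=1$ and all data equal to 1. This gives $Q_\varepsilon$ of rank at most 3 with $\varepsilon^kQ_\varepsilon(u,v)\to1$. Thus $Q_\varepsilon>0$ for small $\varepsilon$, and $P_\varepsilon/Q_\varepsilon\to F$.

Finally, if $F$ has no zero entry, the numerator of any sufficiently close quotient has the signs of $F$. ∎

## Appendix D: Proof of Theorem 3

**Reachability.** Take a tree decomposition with bags $B_a$ of size at most $t+1$. Place each graph node at a bag that contains it. For adjacent bags, let $A_{ab}$ be the submatrix of $R$ with rows $B_a$ and columns $B_b$. Let $\xi_u$ be the row $R(u,\cdot)$ restricted to the bag of $u$. Let $\zeta_v$ be the indicator of $v$ in its bag. Pad with zeros to width $t+1$.

The tree product $F(u,v)$ counts the sequences with $z_i\in B_{a_i}$ and

$$u\leadsto z_0\leadsto z_1\leadsto\cdots\leadsto z_k=v .$$

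It is zero if $u\not\leadsto v$.

Conversely, fix a path from $u$ to $v$ and put $z_0=u$. The bags meeting a connected subgraph form a subtree. So if $z_i\in B_{a_i}$ lies on the path, the part of the path from $z_i$ to $v$ meets $B_{a_{i+1}}$. Choose $z_{i+1}$ there, taking $z_k=v$ at the end. If $k=0$, take $z_0=v$ instead. This shows that $F(u,v)\ge1$.

One extra coordinate, preserved by every edge, makes $F-\frac12$ a tree product of width $t+2$. It has no zero entry, so Theorem 2 gives dimension $3t+6$.

**Distances.** Replace each $R(z,z')$ by $\eta^{\operatorname{dist}(z,z')}$, where $0<\eta<1$ and $\eta^\infty=0$. Then $F(u,v)$ is a finite sum of powers of $\eta$. Every exponent is at least $\operatorname{dist}(u,v)$. The argument above, applied to a shortest path, shows that this value is attained.

Choose $\gamma>0$ such that no distance lies in any interval $(\rho_u,\rho_u+\gamma]$. For small $\eta$, the value $F(u,v)-\eta^{\rho_u+\gamma}$ is positive if $\operatorname{dist}(u,v)\le\rho_u$ and negative otherwise. This is again a tree product of width $t+2$.

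**Lower bound.** Take $t$ sinks. For each subset of them, add a source with edges to exactly that subset. The bags consisting of all sinks and one source show that the treewidth is at most $t$.

Suppose the sink vectors satisfy $\sum_j\lambda_jy_j=0$ with some $\lambda_j>0$. Let $u$ be the source for $\{j:\lambda_j>0\}$. Then $\sum_j\lambda_j\langle x_u,y_j\rangle>0$, a contradiction. So the $t$ sink vectors are linearly independent. ∎

## Appendix E: Proof of Theorem 4

By Fact 1(a), it suffices to show that $R$ is simple.

### E.1 Selectors

Call a map $\sigma$ from pairs $(u,v)$ to a finite set a *selector* if $g(\sigma(u,v))$ is simple for every real function $g$, with a bound independent of $g$. A map that depends only on $u$, or only on $v$, is a selector.

**Lemma 6.**

- (a) Let $(J(z))_{z\in Z}$ be a laminar family, with $Z$ linearly ordered by priority. For points $i,j$ of the ground set, put
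$$X(i,j)=\{z: i\in J(z),\ j\notin J(z)\}.$$
Let $\sigma(i,j)$ be the element of $X(i,j)$ of highest priority, or $\bot$ if there is none. Then $\sigma$ is a selector.
- (b) If $M$ is simple and $\sigma,\sigma'$ are selectors, then $M(\sigma(u,v),\sigma'(u,v))$ is simple.

*Proof.* (a) Arrange the nonempty sets in a tree by inclusion, chaining equal sets and adding a root. Place each point at the lowest set containing it, or at the root if there is none. The path from $i$ to $j$ goes from $z$ to its parent exactly when $z\in X(i,j)$.

Given numbers $c(z)$, put $\left(\begin{smallmatrix}1&c(z)\\0&1\end{smallmatrix}\right)$ on the upward edge from $z$, and put the identity on all downward edges. This exhibits $\sum_{z\in X(i,j)}c(z)$ as a tree product of width 2, which is simple by Theorem 2.

Number the priorities by $\pi(z)\in\{1,\dots,|Z|\}$. Then

$$g(\sigma(i,j))=\lim_{K\to\infty}\frac{g(\bot)+\sum_{z\in X(i,j)}K^{\pi(z)}g(z)}{1+\sum_{z\in X(i,j)}K^{\pi(z)}},$$

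and Fact 1 applies.

(b) Approximate $M$ by $P/Q$ with bounded ranks, and write $P(z,z')=\sum_m g_m(z)g'_m(z')$ with boundedly many terms. Then $P(\sigma,\sigma')$ is a bounded sum of products of simple matrices. The same holds for the positive matrix $Q(\sigma,\sigma')$. Take the quotient and then the limit. ∎

We use (a) with one point determined by the row and the other by the column, in either order. A predicate evaluated at $\bot$ is false. This only adds a zero row or column, which does not increase rational rank.

### E.2 A Single Source

**Lemma 7.** *If a planar DAG has a node $s$ that reaches every node, then its reachability matrix is simple.*

*Proof.* Fix a plane drawing and run a depth-first search from $s$. At each node, scan all incident edges clockwise, starting just after the parent edge. At $s$, start anywhere. An outgoing edge to an unvisited node becomes a tree edge. All non-tree edges are called *chords*.

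The *events* are opening a node, closing a node, and scanning an end of a chord. Number them by consecutive integers. Let $o(z)$ and $f(z)$ be the opening and closing times of $z$. For a chord $c$, let $c^-$ and $c^+$ be the times at which its head end and its tail end are scanned. By acyclicity, the head is already closed when the tail end is scanned. Thus

$$c^-<f(\operatorname{head}c)<c^+<f(\operatorname{tail}c).\tag{2}$$

In particular, $f$ decreases along every edge.

Identify $c$ with the open interval $(c^-,c^+)$. Contracting the tree turns the chords into noncrossing loops, whose ends appear in scanning order. Hence the chords form a laminar family.

A node $z$ is *open* at time $\theta$ if $o(z)<\theta<f(z)$. The open nodes form a tree path from $s$, whose last node we call $\operatorname{cur}(\theta)$. A *moment* is a half-integer between $o(s)$ and $f(s)$. Put $\tau_u=f(u)-\frac12$, so that $\operatorname{cur}(\tau_u)=u$.

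**A monotone process.** For a moment $\theta$, let $\Lambda_\theta$ be the following linear order. First list the open nodes from $s$ to $\operatorname{cur}(\theta)$. Then list the chords containing $\theta$, from innermost to outermost.

Define a step map $\Lambda_\theta\to\Lambda_{\theta+1}$ according to the event between the two moments. It fixes every element, with these exceptions:

- At $f(z)$, it sends $z$ to its parent.
- At $c^-$, it sends $\operatorname{head}c$ to $c$.
- At $c^+$, it sends $c$ to $\operatorname{tail}c$.

At both of its endpoints, $c$ is the innermost chord and the node involved is the current node. So each exception moves an element to an adjacent one, and every step map is weakly increasing.

Form a forest on the pairs $(\theta,\lambda)$ with $\lambda\in\Lambda_\theta$, using the step maps as parent pointers. Order roots and siblings as in $\Lambda_\theta$. By monotonicity, the preorder of this forest agrees with $\Lambda_\theta$ on each level. Let $\varphi(\theta)$ be the preorder number of $(\theta,\operatorname{cur}(\theta))$.

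Start a token on $\operatorname{cur}(\tau)$ at moment $\tau$, and move it by the step maps. For $\tau\le\tau_u$, the token is at or above $u$ in $\Lambda_{\tau_u}$ exactly when $\varphi(\tau)\ge\varphi(\tau_u)$.

**A sound test.** Let $\mu(u)$ be the largest $c^-$ among chords that contain $f(u)$ and satisfy $u\not\leadsto\operatorname{head}c$. Put $\mu(u)=0$ if there is no such chord. Define the simple predicate

$$H(u,\tau)=\mathbb 1\big[\mu(u)<\tau\le\tau_u\ \text{ and }\ \varphi(\tau)\ge\varphi(\tau_u)\big].$$

We claim that $H(u,\tau)$ implies $u\leadsto\operatorname{cur}(\tau)$. By induction, the token is always on a node that reaches $\operatorname{cur}(\tau)$, or on a chord $c$ with $c^->\tau$ whose head reaches $\operatorname{cur}(\tau)$. If $H(u,\tau)$ holds, then at $\tau_u$ the token is on $u$ or on such a chord containing $f(u)$. In the second case $c^->\mu(u)$, so $u\leadsto\operatorname{head}c$. This proves the claim.

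**Paths and wrapping chords.** Now suppose that $u=z_0\to\cdots\to z_k=\operatorname{cur}(\tau)$ is a directed path. Then $\tau<f(z_k)\le f(u)$, so $\tau\le\tau_u$. We use the following observation.

> (†) If $\tau\le\theta<f(u)$ and no chord of the path contains $\theta$, then $u\leadsto\operatorname{cur}(\theta)$.

To prove it, take the last $z_i$ with $f(z_i)>\theta$. If $i=k$, or if the next edge is a tree edge, then $o(z_i)<\theta$. If the next edge is a chord $c$, then $c^-<\theta$. Hence $c^+\le\theta$, and again $o(z_i)<\theta$. So $z_i$ is open at $\theta$ and reaches $\operatorname{cur}(\theta)$.

Say that a chord $c$ *wraps* $(u,\tau)$ if

$$c^-<\tau<f(\operatorname{head}c)\quad\text{and}\quad c^+<f(u).$$

Every chord of the path has $c^+<f(u)$ and $f(\operatorname{head}c)>\tau$. It therefore wraps $(u,\tau)$ whenever $c^-<\tau$.

**Case 1: no chord wraps $(u,\tau)$.** We show that $H(u,\tau)$ holds.

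Let $c$ contain $f(u)$ and have $c^->\tau$. No chord of the path contains $c^-$, since by laminarity it would extend beyond $f(u)$. By (†), $u\leadsto\operatorname{cur}(c^-)=\operatorname{head}c$. Hence $\mu(u)<\tau$.

While a node $z$ is open, the truth of "the token is at or above $z$" cannot change. A token below $z$ sits on a proper ancestor of $z$, which is not current, so it does not move. A token at or above $z$ stays so by monotonicity. Call $z$ *passed* if this statement holds at the moments from $\tau$ onward at which $z$ is open.

The node $z_k$ is passed. Suppose that $z_{i+1}$ is passed. If $z_i\to z_{i+1}$ is a tree edge, then $z_i$ is passed as well. If it is a chord $c$, then $c^->\tau$. The token is at or above $z_{i+1}$ just before $c^-$, hence at or above $c$ until $c^+$, and then at or above $z_i$. By induction $u$ is passed, so $\varphi(\tau)\ge\varphi(\tau_u)$.

**Case 2: some chord wraps $(u,\tau)$.** By (2), all wrapping chords contain $\tau$, so there is an outermost one, $e$. Any chord containing the point $e^+$ strictly contains $e$. If such a chord were on the path, or wrapped $(u,e^++\frac12)$, then it would also wrap $(u,\tau)$. Both are therefore impossible. By (†), $u\leadsto\operatorname{tail}e=\operatorname{cur}(e^++\frac12)$, and Case 1 gives $H(u,e^++\frac12)$.

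The chord $e$ can be selected. Apply Lemma 6(a) to the chords, giving priority to larger $f(\operatorname{head}c)$ and then to larger $c^+$. The wrapping chords are exactly the members of $X(\tau,\tau_u)$ with $f(\operatorname{head}c)>\tau$. For each of them, $\operatorname{head}e$ is open at time $c^-$, so $f(\operatorname{head}c)\le f(\operatorname{head}e)$. Hence $e=\sigma(\tau,\tau_u)$.

**Conclusion.** For arbitrary $u,v$, put $\sigma=\sigma(\tau_v,\tau_u)$. Then

$$u\leadsto v\iff H(u,\tau_v)\ \ \text{or}\ \ \big(f(\operatorname{head}\sigma)>\tau_v\ \text{ and }\ H(u,\sigma^++\tfrac12)\big).$$

The two cases prove the forward direction. The reverse direction follows from the soundness of $H$, because $\sigma^-<\tau_v<f(\operatorname{head}\sigma)$ makes $\operatorname{head}\sigma$ open at $\tau_v$. The right side is simple by Lemma 6(b). ∎

### E.3 A Decomposition of Set Families

A *gap* of a set $A\subseteq\{1,\dots,N\}$ is an open real interval between two consecutive elements of $A$. We consider families $\mathcal A$ with the following property.

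> (★) If $A,B\in\mathcal A$ and $B$ has a point in a gap $\gamma$ of $A$, then $B\setminus A\subseteq\gamma$.

A *nested pair* consists of integer functions $\ell,r$ on $\{1,\dots,N\}$ such that $\ell(w)<w<r(w)$ and

$$\ell(w)<w'<r(w)\implies \ell(w)\le\ell(w')\ \text{ and }\ r(w')\le r(w).\tag{3}$$

Its *chains* are the sets of integers

$$S_\ell(\alpha,\beta)=\{w\in[\alpha,\beta]:\ell(w)<\alpha\},\qquad S_r(\alpha,\beta)=\{w\in[\alpha,\beta]:r(w)>\beta\}.$$

**Lemma 8.** *If $\mathcal A$ satisfies (★), then there are two nested pairs such that every $A\in\mathcal A$ is a union of at most ten of their chains.*

*Proof.* In this proof, all sets belong to $\mathcal A$, and an unqualified gap is a gap of any of them.

**Crossing gaps.** If gaps $(a,a')$ and $(b,b')$ satisfy $a<b<a'<b'$, call the first *right-crossed* and the second *left-crossed*. We claim that no set $A$ has a left-crossed gap $(a_1,a_1')$ and a right-crossed gap $(a_2,a_2')$ with $a_1'\le a_2$.

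Otherwise there are gaps $(b_i,b_i')$ of sets $B_i$ with

$$b_1<a_1<b_1'<a_1'\le a_2<b_2<a_2'<b_2'.$$

Since $A$ meets $(b_1,b_1')$, property (★) gives $a_2'\in B_1$. Thus $B_1$ meets $(b_2,b_2')$, and (★) gives $b_1'\in B_2$. Now $B_2$ has the points $b_1'$ and $b_2$ in different gaps of $A$, contradicting (★).

**Bad gaps.** Call a gap *bad* if it is one of three pairwise disjoint gaps that are all met by a single set. We claim that each set has at most one bad gap.

First, let $\gamma$ and $\gamma'$ be disjoint gaps of $A$ and $B$ respectively. Suppose that some set contains points $p\in\gamma$ and $p'\in\gamma'$. Property (★) gives $p'\in A$ and $p\in B$. Applying it again gives

$$B\setminus A\subseteq\gamma,\qquad A\setminus B\subseteq\gamma'.\tag{4}$$

Suppose that $A$ has distinct bad gaps $\gamma$ and $\delta$, witnessed by sets $C$ and $D$. Fix $p\in C\cap\gamma$ and $q\in D\cap\delta$. Of the two companions of $\gamma$, choose one, $\gamma'$, that avoids $q$, and let $B$ be a set having it as a gap. Likewise choose a companion $\delta'$ of $\delta$ that avoids $p$, and let $B'$ have it as a gap. Fix $p'\in C\cap\gamma'$.

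By the preceding paragraph, $p'\in A$ and $q\in B'$. By (4), $q\notin B$, $p\notin B'$, and $A\setminus B'\subseteq\delta'$. There are two cases.

- If $p'\in\delta'$, then (★) gives $C\setminus B'\subseteq\delta'$. This forces $p\in\delta'$.
- If $p'\notin\delta'$, then $p'\in B'$, and (★) gives $B'\setminus B\subseteq\gamma'$. This forces $q\in\gamma'$.

Both cases contradict our choices, which proves the claim.

**The two pairs.** Let $\mathcal H_1$ consist of the gaps that are neither bad nor left-crossed. Let $\mathcal H_2$ consist of those that are neither bad nor right-crossed. Both families are laminar. For each family, let $(\ell(w),r(w))$ be its smallest member containing $w$, or $(0,N+1)$ if there is none. This defines two nested pairs.

**Cutting a set.** Fix $A$. Among the non-bad gaps that contain a point of $A$, no three are pairwise disjoint. For intervals, the piercing number equals the largest number of pairwise disjoint members. So two half-integers pierce all these gaps.

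Cut $A$ at these two points, at its bad gap, and at its first left-crossed gap, whenever these exist. This leaves at most five blocks of consecutive elements of $A$.

Consider a block with minimum $\alpha$ and maximum $\beta$. By the two claims, all its gaps belong to a single family $\mathcal H_i$. By the piercing cuts, no member of $\mathcal H_i$ inside $[\alpha,\beta]$ contains a point of $A$. Hence an integer $w\in[\alpha,\beta]$ belongs to $A$ exactly when no member of $\mathcal H_i$ inside $[\alpha,\beta]$ contains it. Equivalently, $\ell(w)<\alpha$ or $r(w)>\beta$. The block is therefore $S_\ell(\alpha,\beta)\cup S_r(\alpha,\beta)$. ∎

### E.4 Arbitrary Starting Nodes

**Lemma 9.** *Let $s$ be a node of a planar DAG. The submatrix of $R$ consisting of all rows, and of the columns $v$ with $s\leadsto v$, is simple.*

*Proof.* Color the nodes reachable from $s$ green, and the others red. No edge goes from green to red. Lemma 7 handles the green rows. Since color depends only on the row, it remains to handle the red rows.

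Fix a plane drawing, and a spanning tree $T$ of the green nodes directed away from $s$. A *port* is an edge from red to green. Attach a pendant *marker* edge to each green node. Contracting $T$ puts the ports and markers in a cyclic order. Number them $1,\dots,N$ in this order, and identify each green node with the number of its marker.

In the relation $\leadsto$, a port stands for its head. Two ports are in the same *class* if their tails lie in the same connected component of the red subgraph.

**Consequences of planarity.** We need two facts.

> (P1) Suppose two disjoint connected sets of red nodes contain the tails of ports $a,a'$ and $b,b'$ respectively. Then the two pairs do not alternate in the cyclic order.

Otherwise, after contracting $T$, two cycles would cross at the contracted node and meet nowhere else.

> (P2) If a port $b$ reaches a green node $v$, then $b$ reaches every port of its class on at least one of the two arcs between $b$ and $v$.

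Otherwise, choose ports $a,c$ of this class that $b$ does not reach, one on each arc. They form a cycle together with an undirected red path between their tails and the path in $T$ between their heads. Contracting $T$ preserves the side of this cycle on which each remaining edge lies. So $b$ and the marker of $v$ lie on opposite sides. A directed path from the head of $b$ to $v$ must therefore meet the cycle, necessarily at a green node. Every green node of the cycle reaches $a$ or $c$ within $T$. This is a contradiction.

**Reduction to chains.** For red $u$, let $A_u$ be the set of ports whose tails are reachable from $u$. These ports lie in one class, and $u\leadsto v$ exactly when some member of $A_u$ reaches $v$.

The sets $A_u$ satisfy (★). Indeed, if $b,b'\in A_{u'}\setminus A_u$, then the paths from $u'$ to their tails avoid every node reachable from $u$. By (P1), no gap of $A_u$ contains exactly one of $b,b'$.

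By Lemma 8, each $A_u$ is a union of at most ten chains of four fixed types, two for each nested pair. So fix a nested pair and one of the forms $S_\ell$, $S_r$. Take as rows the pairs $(\alpha,\beta)$ whose chain $S$ is a nonempty set of ports of one class. It suffices to show that

$$\text{“some } b\in S \text{ reaches } v\text{”}\tag{5}$$

is simple.

Call $b\in S$ a *forward witness* if $b$ reaches $v$ and also reaches every port of its class on the cyclically increasing arc from $b$ to $v$. We construct a simple test that implies (5) and accepts whenever a forward witness exists. Reversing the numbering exchanges the two arcs and the two forms of chain, so it gives a corresponding test for the other arc. By (P2), the disjunction of the two tests equals (5).

**Priorities.** For a port $b$, let $m(b)$ be the largest port of its class. Let $E(b)$ be the largest integer in $[b,m(b)]$ such that $b$ reaches every port of its class in $[b,E(b)]$. For all ports $b,b'$,

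$$b<b'\le E(b)\implies E(b')\le E(b).\tag{6}$$

To check this, suppose first that the classes agree. The claim is clear if $E(b)=m(b)$. Otherwise $E(b)+1$ is a port of the class that $b$ does not reach. Since $b\leadsto b'$, the port $b'$ does not reach it either.

If the classes differ, then $b'$ lies between consecutive ports $a<a'$ of the class of $b$. By (P1), so does the whole class of $b'$. Hence $E(b')\le a'-1\le E(b)$, which completes the proof of (6).

Give priority to larger $E$, breaking ties in favor of the smaller port. This has the following consequence.

> (‡) Suppose $b,b'$ are in one class, $b'$ has priority at least that of $b$, and $b'\le E(b)$. Then $b'\leadsto b$.

Indeed, (6) and the tie rule exclude $b'>b$. So $b'\le b\le E(b)\le E(b')$.

**First test.** Accept if the highest-priority member of $S$ reaches $v$. This member depends only on the row, so the test is simple by Lemma 7. By (‡), it accepts if some forward witness $b$ has $E(b)\ge\max S$.

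For any other forward witness $b$, the point $E(b)+1$ is a port of its class that it does not reach. The increasing arc from $b$ must end before this point. Hence

$$\alpha\le b<v\le E(b)<\beta.\tag{7}$$

The second test covers this case. It first checks the comparisons $\alpha<v<\beta$, and then depends on the form of the chain.

**Second test for $S=S_\ell(\alpha,\beta)$.** By (3), the intervals $J(w)=(\ell(w),w]$, indexed by the ports, are laminar. We have

$$X(\alpha,v)=S\cap[\alpha,v).$$

Select its highest-priority member $b'$, and accept if $b'\leadsto v$. Acceptance implies (5). A witness $b$ satisfying (7) belongs to $X(\alpha,v)$, and $b'<v\le E(b)$. By (‡), $b'\leadsto b\leadsto v$, so the test accepts.

**Second test for $S=S_r(\alpha,\beta)$.** By (3) and (6), the intervals

$$J(w)=\big[w,\ \min\{E(w),\,r(w)-1\}\big],$$

indexed by the ports, are laminar. We have

$$X(v,\alpha-1)=\{w\ge\alpha: v\in J(w)\}.$$

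This time select the smallest member $b'$. Accept if $r(b')>\beta$ and $b'\leadsto v$. Acceptance gives $b'\in S$, and so implies (5).

A witness $b$ satisfying (7) belongs to $X(v,\alpha-1)$. Then $b'\le b<v$ and $v\in J(b')$, so $b\in J(b')$. By (3), $r(b')\ge r(b)>\beta$. Thus $b'\in S$, and $b'$ is in the class of $b$. Since $b\le E(b')$, we get $b'\leadsto b\leadsto v$, so the test accepts.

Both versions substitute a selector into comparisons and into reachability between green nodes. They are simple by Lemmas 6 and 7. ∎

### E.5 Layering

We now prove Theorem 4, using the layering of [16]. Contracting strongly connected components preserves planarity and only removes repeated rows and columns of $R$. By Fact 1(d), connected components can be treated separately. So let $G$ be a connected planar DAG, and fix a node $s$.

Let $V_0$ be the set reachable from $s$. For odd $i$, let $V_i$ be the set of nodes that reach $V_{i-1}$. For even $i>0$, let $V_i$ be the set reachable from $V_{i-1}$. These sets are increasing and connected, and they eventually contain every node. Put $L_0=V_0$ and $L_i=V_i\setminus V_{i-1}$.

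No edge leaves $V_i$ when $i$ is even, and no edge enters $V_i$ when $i$ is odd. It follows that every edge between different layers goes from an odd layer to an adjacent even layer. A directed path therefore changes layer at most once.

Let $G_i$ be the graph induced on $V_{i+1}$, with $V_{i-1}$ contracted to one node $s_i$. For $i=0$, contract nothing and take $s_0=s$. If $i$ is odd, reverse all edges. Then:

- $G_i$ is a planar DAG in which $s_i$ reaches all of $L_i$.
- For $i>0$, the node $s_i$ is a source, so it creates no new paths between other nodes.
- No edge of $G_i$ goes from $L_i$ to $L_{i+1}$.

Lemma 9, with a transposition when $i$ is odd, now shows that the restrictions of $R$ to $L_i\times L_i$, $L_{i+1}\times L_i$ and $L_i\times L_{i+1}$ are simple. One of the last two is zero. All entries of $R$ outside these blocks are zero.

Thus $R$ is a sum of three block-diagonal matrices with simple blocks, one for each layer difference $-1,0,1$. By Fact 1, $R$ is simple. ∎

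## Appendix F: Proof of Corollary 5

We use a standard consequence of the tree–cotree decomposition [8]. For any rooted spanning tree of a connected graph of Euler genus at most $g$, there are at most $2g$ root paths whose deletion leaves a planar graph.

The reductions in Appendix E.5 do not increase genus. It therefore suffices to bound the rational rank of reachability in each $G_i$.

In $G_i$, take a tree directed away from $s_i$ that spans $L_i\cup\{s_i\}$. Every node of $L_{i+1}$ reaches $L_i$. Attach each such node by the first edge of a shortest directed path to $L_i$. Every root path of the resulting spanning tree is a union of at most two directed paths. Hence deleting at most $4g$ directed paths leaves a planar graph.

Let $D$ be one of the deleted paths. Some directed path from $u$ to $v$ meets $D$ exactly when the first node of $D$ reachable from $u$ is no later than the last node of $D$ that reaches $v$. This is a comparison, with missing nodes placed beyond the appropriate ends of $D$.

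Reachability in $G_i$ is thus the disjunction of at most $4g$ comparisons and one planar reachability matrix padded with zeros. Theorem 4 and Fact 1 complete the proof. ∎
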